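\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathbb{R}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title[A short proof of relaxation]{A short proof of relaxation for optimal control under a steady, quasilinear PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Pedregal's relaxation theorem for the control of $-\Delta y+a(\nabla y)+by=f(u)$, with $a$ $L$-Lipschitz, $b>L^2/4$, $f$ bounded and continuous, and a Tikhonov term in $\nabla u$. One energy inequality shows that the gradient of the state depends continuously on the control, and this replaces all the results on Young measures used in the original proof. We make explicit two conditions on which that proof relies. First, relaxed states are taken to be those generated by genuine states; the relaxed and original infima then agree. Second, attainment requires a minimizing sequence bounded in $H^1$; in that case the original problem has a solution too. Examples show that the theorem is false if either condition is dropped.
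\end{abstract}
\maketitle

\section{Introduction}
This note is concerned with the state equation
\begin{equation}\label{state}
-\Delta y_u+a(\nabla y_u)+by_u=f(u)\hbox{ in }\Omega,\quad y_u\in H^2(\Omega)\cap H^1_0(\Omega),
\end{equation}
and with the optimal control problem
\begin{equation}\label{problem}
\hbox{Minimize in }u\in H^1(\Omega):\quad E(u)=\int_\Omega F(x,y_u)\,dx+\frac M2\int_\Omega|\nabla u|^2\,dx,
\end{equation}
whose infimum we call $m$. The following hypotheses, which cover the setting of \cite[Section 4]{P}, are in force throughout.
\begin{enumerate}
\item[(H1)] $\Omega\subset\R^N$ is a bounded, connected, open set of class $C^2$, and $M>0$.
\item[(H2)] $a:\R^N\to\R$ is Lipschitz with constant $L$, $a(0)=0$, and $b>L^2/4$.
\item[(H3)] $f:\R\to\R$ is bounded and continuous.
\item[(H4)] $F(x,s)$ is measurable in $x$ and continuous in $s$, and $\sup_{|s|\le k}|F(\cdot,s)|$ is integrable for each $k$. Any continuous $F=F(s)$ qualifies.
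\end{enumerate}

Because $a(\nabla y)$ is not weakly continuous in general, Pedregal \cite{P} relaxes the problem by replacing the gradients of control and state by families of probability measures. All such families $\nu=\{\nu_x\}_{x\in\Omega}$ below are measurable, live on $\R^N$, and satisfy $\int_\Omega\int|\lambda|^2\,d\nu_x\,dx<\infty$. As usual, a sequence of fields $\{z_j\}$ \emph{generates} $\nu$ if $\psi(z_j)\rightharpoonup\int\psi\,d\nu_x$ weakly in $L^1(\Omega)$ for every $\psi\in C_0(\R^N)$.

\begin{definition}\label{def}
Let $u\in H^1(\Omega)$. A family $\nu$ is a \emph{measure-valued solution} for $u$ if there is $y\in H^2(\Omega)\cap H^1_0(\Omega)$ with
\begin{equation}\label{mv}
\nabla y(x)=\int\lambda\,d\nu_x(\lambda),\qquad -\Delta y+\int a(\lambda)\,d\nu_x(\lambda)+by=f(u)\hbox{ in }\Omega.
\end{equation}
It is \emph{reachable} if it is generated by $\{\nabla y_{u_j}\}$ for some controls $u_j\to u$ in $L^2(\Omega)$. A \emph{relaxed triple} $(u,\mu,\nu)$ consists of a control $u$, a family $\mu$ with $\int\lambda\,d\mu_x=\nabla u(x)$, and a measure-valued solution $\nu$ for $u$. With $y$ as in \eqref{mv}, its cost is
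$$
\overline E(u,\mu,\nu)=\int_\Omega F(x,y)\,dx+\frac M2\int_\Omega\int|\lambda|^2\,d\mu_x(\lambda)\,dx.
$$
\end{definition}

The main result of \cite{P}, its Theorem 4.7, asserts that the relaxed infimum equals $m$ and is attained. Two conditions used in that paper are missing from the printed statement.
\begin{enumerate}
\item \emph{The relaxed state is reachable.} The proof in \cite{P} takes controls $u_j\to u$ whose gradients generate $\mu$, and identifies the relaxed state $\nu_\mu$ with the measure generated by $\{\nabla y_{u_j}\}$. If all measure-valued solutions are admitted instead, then for every non-linear $a$ there are $f$ and $F$ for which the two infima differ (Proposition \ref{gap}).
\item \emph{Some minimizing sequence is bounded in $H^1(\Omega)$.} This is taken for granted in \cite{P} from the discussion preceding equation (4.6) onward. But the Tikhonov term does not control the mean of $u$, and without this condition the theorem can fail, whichever relaxed triples are admitted (Proposition \ref{escape}).
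\end{enumerate}
Read without these conditions, then, the statement is false. We prove it with them, and with no other restriction, in Theorem \ref{main}. Equality of the infima needs only the first condition. Given the first, the second is necessary and sufficient for attainment.

The argument in \cite{P} rests on Schaefer's fixed point theorem, the existence and representation theorem for Young measures, the characterization of gradient Young measures, and the passage to generating sequences with equi-integrable squared gradients (Lemma 4.1, Theorems 4.2 and 4.3, and Corollary 4.4 there). We use none of these. Our proof comes from the inequality
\begin{equation}\label{young}
st-bt^2\le\frac{s^2}{4b},\qquad s,t\in\R,
\end{equation}
which makes the state the fixed point of a contraction. Gradients of states then converge strongly when the controls converge in $L^2(\Omega)$, so the only reachable solution is the classical one. The relaxed cost is therefore the original cost plus a variance. It also follows that the term $a(\nabla y)$ creates no need for relaxation, contrary to what is expected in \cite{P}.

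The individual tools are classical. Inequality \eqref{young} and the threshold $L^2/4$ appear in the uniqueness part of \cite[Lemma 4.1]{P}; the point here is to let the right-hand side vary. The $L^\infty$ bound is Stampacchia's truncation argument (see \cite[Chapter 8]{GT}). Compactness of gradients of solutions is known for far more general elliptic equations \cite{BM}. Deducing existence from continuity of the control-to-state map is the standard route in the field \cite{T}; see \cite{CF,CNR} for quasilinear equations, and \cite{CMR} for a linear convection term. Gaps between a problem and its measure relaxation are studied, for occupation measures, in \cite{KR}. The other two situations treated in \cite{P}, where $a\equiv0$, are not revisited.

\section{The non-linear state equation}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and give $H^1_0(\Omega)$ the norm $\|\nabla\cdot\|$.

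\begin{lemma}\label{lemma}
Let $a$ be $L$-Lipschitz and $b>L^2/4$. For each $g\in L^2(\Omega)$ the equation
\begin{equation}\label{eqg}
-\Delta y+a(\nabla y)+by=g
\end{equation}
has exactly one weak solution $y=Sg\in H^1_0(\Omega)$. It belongs to $H^2(\Omega)$, and
\begin{equation}\label{lip}
(2\sqrt b-L)\,\|\nabla(Sg_1-Sg_2)\|\le\|g_1-g_2\|.
\end{equation}
If $a(0)=0$ and $g$ is bounded, then $\|Sg\|_\infty\le\|g\|_\infty/b$.
\end{lemma}

\begin{proof}
For $h\in L^2(\Omega)$, let $z=Rh\in H^1_0(\Omega)$ be the solution of the linear equation $-\Delta z+bz=h$ given by the Riesz representation theorem. Testing with $z$ and using \eqref{young},
$$
\|\nabla z\|^2=\int_\Omega(hz-bz^2)\,dx\le\frac{\|h\|^2}{4b}.
$$
The solutions of \eqref{eqg} are the fixed points of $T_gy=R(g-a(\nabla y))$, and the last inequality gives
\begin{equation}\label{contraction}
2\sqrt b\,\|\nabla(T_{g_1}y_1-T_{g_2}y_2)\|\le\|g_1-g_2\|+L\|\nabla(y_1-y_2)\|.
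\end{equation}
Since $L<2\sqrt b$, the case $g_1=g_2$ says that $T_g$ is a contraction of $H^1_0(\Omega)$, so it has a unique fixed point $Sg$. The case $y_i=Sg_i$ is \eqref{lip}. On a bounded $C^2$ domain, a function in $H^1_0(\Omega)$ with Laplacian in $L^2(\Omega)$ lies in $H^2(\Omega)$ \cite[Theorem 8.12]{GT}, and this applies to $Sg$.

For the last claim, put $y=Sg$, $k=\|g\|_\infty/b$, and $w=(y-k)^+\in H^1_0(\Omega)$. Where $w>0$ we have $\nabla y=\nabla w$ and $g-by\le-bw$. Testing \eqref{eqg} with $w$ and using \eqref{young} again,
$$
\|\nabla w\|^2\le\int_\Omega\bigl(L|\nabla w|\,w-bw^2\bigr)\,dx\le\frac{L^2}{4b}\|\nabla w\|^2.
$$
Hence $w=0$, that is, $y\le k$. The same applies to $-y$, which solves \eqref{eqg} with $-a(-\,\cdot)$ and $-g$ in place of $a$ and $g$.
\end{proof}

Thus $y_u=S(f(u))$ is well defined, and $|y_u|\le\|f\|_\infty/b$. By (H4), the functions $F(\cdot,y_u)$ have a common integrable majorant. In particular, $m$ is finite.

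\begin{corollary}\label{cor}
Let $u$ and $u_j$ be controls.
\begin{enumerate}
\item If $u_j\to u$ in $L^2(\Omega)$, then $y_{u_j}\to y_u$ strongly in $H^1_0(\Omega)$, and $\int_\Omega F(x,y_{u_j})\,dx\to\int_\Omega F(x,y_u)\,dx$.
\item There is exactly one reachable solution for $u$, namely $\nu_x=\delta_{\nabla y_u(x)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) It is enough to prove the claims along a subsequence of any given subsequence, so we may assume $u_j\to u$ a.e. Then $f(u_j)\to f(u)$ in $L^2(\Omega)$ by dominated convergence, and $y_{u_j}\to y_u$ in $H^1_0(\Omega)$ by \eqref{lip}. Along a further subsequence $y_{u_j}\to y_u$ a.e., and dominated convergence gives the limit of the integrals.

(2) The constant sequence $u_j=u$ shows that $\delta_{\nabla y_u}$ is reachable. Conversely, let $\{\nabla y_{u_j}\}$ generate $\nu$, with $u_j\to u$ in $L^2(\Omega)$. For Lipschitz $\psi\in C_0(\R^N)$, part (1) gives $\psi(\nabla y_{u_j})\to\psi(\nabla y_u)$ in $L^2(\Omega)$, so $\int\psi\,d\nu_x=\psi(\nabla y_u(x))$ a.e. A countable set of such $\psi$ is dense in $C_0(\R^N)$. Hence $\nu_x=\delta_{\nabla y_u(x)}$ a.e.
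\end{proof}

\section{Relaxation}
The relaxed problem is
\begin{equation}\label{relaxed}
\hbox{Minimize }\overline E(u,\mu,\nu)\hbox{ among relaxed triples with $\nu$ reachable},
\end{equation}
and its infimum is $\overline m$. No condition is placed on $\mu$ beyond Definition \ref{def}. Corollary \ref{cor}(2) shows that the feasible $\nu$ is precisely the measure $\nu_\mu$ constructed in the proof of \cite[Theorem 4.7]{P}.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H4)}. Then:
\begin{enumerate}
\item $\overline m=m$.
\item $\overline m$ is attained if and only if \eqref{problem} has a minimizing sequence bounded in $H^1(\Omega)$.
\item The minimizers of \eqref{relaxed} are exactly the triples $(u,\delta_{\nabla u},\delta_{\nabla y_u})$ with $u$ a minimizer of \eqref{problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{cor}(2), the feasible triples are those with $\nu=\delta_{\nabla y_u}$, and for them $y=y_u$. Since $\mu_x$ has barycenter $\nabla u(x)$,
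\begin{equation}\label{variance}
\overline E(u,\mu,\nu)=E(u)+\frac M2\int_\Omega\int|\lambda-\nabla u(x)|^2\,d\mu_x(\lambda)\,dx.
\end{equation}
The last term is non-negative, and vanishes exactly when $\mu=\delta_{\nabla u}$. This proves (1) and (3).

Let $\{u_j\}$ be a minimizing sequence bounded in $H^1(\Omega)$. By Rellich's theorem, a subsequence converges to some $u$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. Corollary \ref{cor}(1) and weak lower semicontinuity of the norm give $E(u)\le\lim_jE(u_j)=m$. So $u$ minimizes \eqref{problem}, and $\overline m$ is attained by (3). Conversely, if $\overline m$ is attained, then (3) provides a minimizer $u$ of \eqref{problem}, and the constant sequence $u_j=u$ is bounded and minimizing.
\end{proof}

The first term of $E$ is bounded, so gradients are bounded in $L^2(\Omega)$ along every minimizing sequence. By the Poincar\'e--Wirtinger inequality, the condition in (2) therefore concerns only the means $\int_\Omega u_j\,dx$. It always holds in the following cases.
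\begin{itemize}
\item $f$ is periodic: subtract a suitable multiple of the period from each $u_j$.
\item $f$ is constant on each of two half-lines $(-\infty,-r]$ and $[r,\infty)$, $r>0$: truncate $u_j$ at $\pm r$, which preserves $f(u_j)$ and does not increase $|\nabla u_j|$.
\end{itemize}
Note also that $\mu$ determines $u$ only up to a constant. If that constant is fixed by requiring controls in both problems to have zero mean, or zero trace, the proof above is unchanged and both infima are always attained.

\section{The two conditions cannot be dropped}
This section plays no part in the proof of Theorem \ref{main}. We first remove reachability, and write $m^*$ for the infimum of $\overline E$ over all relaxed triples.

\begin{proposition}\label{gap}
If $a$ is linear, parts \textup{(1)} and \textup{(2)} of Theorem \ref{main} hold with $m^*$ in place of $\overline m$. If $a$ is not linear, then $m^*<m$ for $f\equiv0$ and $F(s)=1/(1+s^2)$, although $m$ is attained.
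\end{proposition}

\begin{proof}
For linear $a$ we have $\int a\,d\nu_x=a(\nabla y(x))$, so \eqref{mv} forces $y=y_u$. Then \eqref{variance} holds for all relaxed triples, and we conclude as before.

Suppose $a$ is not linear. There are $\xi_1,\xi_2,\xi_3\in\R^N$ with $\sum_i\xi_i=0$ and $\sum_ia(\xi_i)\ne0$; otherwise $a$ would be odd (take $\xi_3=0$), hence additive, hence linear by continuity. The function $\tilde a(\xi)=\frac13\sum_ia(\xi+\xi_i)$ is $L$-Lipschitz, so Lemma \ref{lemma} gives $y\in H^2(\Omega)\cap H^1_0(\Omega)$ with
$$
-\Delta y+\tilde a(\nabla y)+by=0.
$$
As $\tilde a(0)\neq0$, we have $y\not\equiv0$. The family $\nu_x=\frac13\sum_i\delta_{\nabla y(x)+\xi_i}$ satisfies \eqref{mv} with this $y$ and $f\equiv0$. Therefore
$$
m^*\le\overline E(0,\delta_0,\nu)=\int_\Omega\frac{dx}{1+y^2}<|\Omega|.
$$
On the other hand, $y_u=0$ for every $u$, so $m=E(0)=|\Omega|$.
\end{proof}

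Next we remove the bound on minimizing sequences.

\begin{proposition}\label{escape}
Suppose $a\le0$, for instance $a(\xi)=-L|\xi|$, and take $f(s)=e^{-s^2}$ and $F(s)=s^2$. Then $m=0$, while every relaxed triple has positive cost. Consequently, there is no class of relaxed triples on which the infimum of $\overline E$ both equals $m$ and is attained.
\end{proposition}

\begin{proof}
Clearly $E\ge0$ and $\overline E\ge0$. For the constant controls $u_j\equiv j$, Lemma \ref{lemma} gives $|y_{u_j}|\le e^{-j^2}/b$. Hence $E(u_j)\to0$ and $m=0$. A relaxed triple of zero cost would have $y=0$, and \eqref{mv} would reduce to $\int a\,d\nu_x=f(u(x))$ a.e. This is impossible, because $a\le0<f$.
\end{proof}

\end{document}
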